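# Logarithmic Regret for Joint Pricing and Inventory Control with Lost Sales and Censored Demand

Claude

*Autonomous unpublished manuscript*

A firm sets a price and an order-up-to level in each of $T$ periods and observes only its sales. Mean demand is an unknown smooth function of price. The additive error has an unknown density that is bounded above and away from zero on its support. Chen, Chao and Shi proved a cumulative regret bound of $O(T^{4/5}(\log T)^{1/4})$ for this model. Later work obtained $\tilde O(\sqrt T)$ for concave profit and $\tilde O(T^{3/5})$ for non-concave profit. We show that the correct order under the assumptions of Chen, Chao and Shi is $\log T$. Unimodality is not needed: it suffices that profit falls at least quadratically away from the optimal price. The same algorithm, told neither the horizon nor the shape of the profit function, has regret $O(T^{(\gamma-2)/(2\gamma-2)})$ when profit falls with exponent $\gamma>2$, and $O(\sqrt T)$ with no shape condition. All of these rates are optimal up to constant factors.

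*Key words:* joint pricing and inventory control, lost sales, censored demand, nonparametric learning, minimax regret

## 1. Introduction

A retailer who does not know how demand responds to price must learn it from sales, and sales understate demand whenever stock runs out. Chen, Chao and Shi, in the working paper that we cite as CCS, gave the first nonparametric algorithm with a convergence rate for this problem. Subsequent work reduced the regret to about $\sqrt T$, which is usually regarded as the limit for learning a demand curve. We show that under the assumptions of CCS the limit is $\log T$.

### 1.1. Model Overview, Example and Research Issues

Demand in period $t$ is $\lambda(p_t)+\epsilon_t$, where both the function $\lambda$ and the law of the i.i.d. errors are unknown. Unmet demand is lost and unobserved, and leftover stock is carried forward. CCS assume that the error has a density bounded away from zero on its support $[l,u]$, and they use this to estimate quantiles. The assumption has a stronger consequence: the *demand floor* $\lambda(p)+l$ can be estimated much more accurately than an average can.

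**Example 1.** Let the error be uniform on an interval of length one, and charge the same price $n$ times. Average sales fluctuate on the scale $n^{-1/2}$ and are biased by stockouts. The smallest demand exceeds the floor by $1/(n+1)$ on average, and it is observed unless every period ends in a stockout. This suggests that a price losing $\Delta$ per period can be rejected after about $1/\Delta$ periods, at a total cost that does not depend on $\Delta$.

The floor does not determine the optimal price, because profit also depends on the error distribution up to a price-dependent quantile. That distribution can be learned only at the usual rate, and only below the stock levels actually used. The question is whether it can be explored well enough to exclude all competing local maxima at logarithmic cost.

### 1.2. Main Results and Contributions

We propose an algorithm called Optimistic Floor Search (OFS). Theorem 2 gives the bounds below on cumulative regret, and Theorem 3 matches each of them up to a constant.

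| Profit as a function of price | Earlier bounds | This paper |
|---|---|---|
| Assumptions of CCS | $O(T^{4/5}(\log T)^{1/4})$; later $\tilde O(T^{3/5})$, or $\tilde O(\sqrt T)$ if concave | $\Theta(\log T)$ |
| Quadratic growth, possibly multimodal | $\tilde O(T^{3/5})$ | $\Theta(\log T)$ |
| Growth of order $\gamma>2$ | $\tilde O(T^{3/5})$ | $\Theta(T^{(\gamma-2)/(2\gamma-2)})$ |
| No shape condition | $\tilde O(T^{3/5})$ | $\Theta(\sqrt T)$ |

The first bound is Theorem 2 of CCS. The $\tilde O$ bounds are due to Chen, Wang and Zhou (2024). They hold for a wider class of error laws, and we improve them only for the class in Assumption 1.

Three ingredients lead to these exact orders.

(a) *Optimism without a confidence interval.* The running minimum of sales never underestimates the floor. Floor errors therefore cost $O(1)$ in expectation for each decision tried, with no union bound.

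(b) *Exploration of increments.* We estimate the error distribution with no bonus up to a recently used stock level. Beyond that level we are optimistic only about the *additional* probability mass, which is small near the optimum.

(c) *Bias correction by record lows.* Residuals are shifted by the floor errors. The number of periods in which a running minimum decreased is an observable measure of this bias.

### 1.3. Literature Review

**Learning in joint pricing and inventory control.** CCS build on the linear approximation method of Besbes and Zeevi (2015) and on the backlog model of Chen, Chao and Ahn (2019). The journal version, Chen, Chao and Shi (2021), obtains regret $T^{1/2+o(1)}$ using splines and high-order smoothness. Chen, Wang and Zhou (2024) prove the bounds in the table and show that $T^{3/5}$ is optimal over their class of instances. Han et al. (2026a, 2026b) obtain polynomial rates with contexts, and the latter paper calibrates prices through a low demand quantile. The familiar $\Omega(\sqrt T)$ pricing lower bounds of Broder and Rusmevichientong (2012) and Keskin and Zeevi (2014) use Bernoulli or Gaussian demand, which the assumptions of CCS exclude.

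**Estimation at the edge of the support.** It is classical that extremes outperform averages when the error density has a jump. See Hall and Van Keilegom (2009) and Jirak et al. (2014) for regression. In bandit problems with observed rewards, Kleinberg et al. (2008) exploit a jump in a given noise density, and Cowan and Katehakis (2015) study uniform rewards. In our problem the error law is unknown, is censored, and enters the objective.

**Techniques used here.** Our grid refinement follows optimistic tree search (Bubeck et al. 2011, Munos 2011). Confidence levels that depend on the ratio of time to sample size come from Audibert and Bubeck (2009). Optimistic survival estimates under censoring appear in Ganchev et al. (2010), and queueing recursions for excess inventory in Huh and Rusmevichientong (2009). Besbes and Muharremoglu (2013) establish logarithmic regret for the newsvendor with an unknown distribution. Our logarithmic lower bound holds even when the error law is known, and it adapts the uninformative prices of Broder and Rusmevichientong (2012).

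### 1.4. Organization and General Notation

The model is in §2, the algorithm in §3, the results in §4, and extensions in §5. The Appendix contains the technical proofs.

We write $x^+=\max\{x,0\}$, use $\wedge$ and $\vee$ for minimum and maximum, and set $1/\infty=0$. The positive constants $c$ and $C$ may change from line to line. They depend only on the costs, the decision ranges, the constants in Assumptions 1 and 2, and the input $\Gamma$ of the algorithm.

## 2. Joint Pricing and Inventory Control with Lost Sales and Censored Demand

### 2.1. Problem Definition

In period $t$ the firm holds inventory $x_t$, with $x_1=0$. It chooses a price $p_t\in\mathcal P=[p^l,p^h]\subset[0,\infty)$ and a level $y_t\in\mathcal Y=[y^l,y^h]\subset[0,\infty)$ with $y_t\ge x_t$. Demand is $D_t=\lambda(p_t)+\epsilon_t$, where the errors are i.i.d. with mean zero. The firm observes $D_t\wedge y_t$, and $x_{t+1}=(y_t-D_t)^+$. A policy may use past observations and independent randomization.

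With lost-sales penalty $b>0$, holding cost $h>0$ and $D=\lambda(p)+\epsilon$, the expected profit in one period is
$$Q(p,y)=p\,\mathbb E[D\wedge y]-b\,\mathbb E(D-y)^+-h\,\mathbb E(y-D)^+ .$$

### 2.2. Clairvoyant Optimal Policy and Main Assumptions

Let $G(p)=\max_{y\in\mathcal Y}Q(p,y)$, and let $(p^*,y^*)$ maximize $Q$. A clairvoyant firm can use $(p^*,y^*)$ in every period. The cumulative regret of a policy $\pi$ is therefore
$$\operatorname{Reg}(\pi,T)=\sum_{t=1}^T\mathbb E\big[Q(p^*,y^*)-Q(p_t,y_t)\big].$$
The average regret in CCS is $\operatorname{Reg}(\pi,T)/T$. Let $\bar y(p)$ be the newsvendor level, that is, the $\frac{p+b}{p+b+h}$-quantile of demand at price $p$.

**Assumption 1.**

(i) $\lambda$ has a Lipschitz derivative on $\mathcal P$.

(ii) The error has support $[l,u]$, on which its density lies between two constants $0<r\le\bar f$.

(iii) For every $p\in\mathcal P$, demand lies in $[0,y^h]$ and $\bar y(p)\ge y^l$.

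**Assumption 2 (growth of order $\gamma\in[2,\infty]$).** If $\gamma<\infty$, there is $m_0>0$ such that $G(p^*)-G(p)\ge m_0|p-p^*|^\gamma$ on $\mathcal P$. If $\gamma=\infty$, nothing is assumed.

The bounded support and the lower bound $r$ are Assumption 1(iv) and regularity condition (c) of CCS. The other parts of our Assumption 1 belong to their model or are used in their proofs. They use a bounded $\lambda''$ for their Lemma 2, a bounded density for their expansion (103), and feasibility of the newsvendor level in their (85). Appendix A shows that their shape conditions imply Assumption 2 with $\gamma=2$.

**Floor coordinates.** Put $\mu(p)=\lambda(p)+l$ and $\xi_t=\epsilon_t-l\ge0$. Let $F$ be the distribution function of $\xi$, and let $H=1-F$. Since $\mathbb E[\xi\wedge z]=\int_0^zH$,
$$Q(p,\mu(p)+z)=\Phi(p,z)-b\,\mathbb E\xi,\qquad \Phi(p,z)=p\mu(p)+(p+b+h)\int_0^zH(s)\,ds-hz. \tag{1}$$
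We search over points $\omega=(p,z)$ in $\Omega=\mathcal P\times[0,y^h]$. Define
$$\bar z(p)=\bar y(p)-\mu(p),\qquad \omega^*=(p^*,z^*)=(p^*,\bar z(p^*)),\qquad \Delta(\omega)=\Phi(\omega^*)-\Phi(\omega).$$
Let $\mathcal S_k$ be the grid, including the boundary, that divides each side of $\Omega$ into $2^k$ equal steps. Fix a point $\omega_k^*\in\mathcal S_k$ nearest to $\omega^*$, and put $\kappa=\bar f/r$.

**Lemma 1.**

(a) The functions $\bar z$ and $\bar y$ are Lipschitz. For $y\in[0,2y^h]$,
$$c(y-\bar y(p))^2\le G(p)-Q(p,y)\le C(y-\bar y(p))^2.$$

(b) If $\gamma<\infty$, then $\|\omega-\omega^*\|^\gamma\le C\Delta(\omega)$ on $\Omega$.

(c) $\Delta(\omega_k^*)\le M4^{-k}$ for all $k$, where $M$ depends only on $b,h,\mathcal P,\mathcal Y,\bar f$ and the Lipschitz constant of $\lambda'$.

(d) $0\le F(s+e)-F(s)\le\kappa F(e)$ for all $s\in\mathbb R$ and $e\ge0$.

## 3. Nonparametric Data-Driven Algorithm

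### 3.1. Optimistic Floor Search (OFS)

The only tuning input is a number
$$\Gamma\ge\Gamma_0=\max\{M+1,\;4\kappa+1,\;2\bar f+1\}.$$

A *candidate* $v$ consists of a point $\omega_v=(p_v,z_v)\in\Omega$, a counter $n_v$ that starts at $0$, and a floor estimate $\hat\mu_v$ that starts at $y^h$. To *play* $v$ in period $t$ means the following.

1. Set $\omega_t=(p_t,z_t)=\omega_v$. Let $\tilde y_t$ be the projection of $\hat\mu_v+z_v$ onto $\mathcal Y$, and order up to $y_t=x_t\vee\tilde y_t$.
2. Record the residual $\eta_t=(D_t\wedge y_t)-\hat\mu_v$.
3. Replace $\hat\mu_v$ by $\hat\mu_v\wedge D_t\wedge y_t$, and increase $n_v$ by one.

A *node* is a candidate indexed by a depth $k_v\ge0$ and a point of $\mathcal S_{k_v}$. A node is *active* from its creation until it is retired. Stage $i=1,2,\dots$ consists of a calibration phase followed by a search phase, each lasting $L_i=2^i$ periods.

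**Step 0: Initialization.** Create the four nodes of depth $0$.

**Step 1: Calibration.** Let $\hat\omega_i=(\hat p_i,\hat z_i)$ be the point played in a uniformly random search period of stage $i-1$. The point $\hat\omega_1$ is arbitrary. Create a fresh candidate at $\hat\omega_i$, which is not a node, and play it $L_i$ times. Let $\hat\mu^{(i)}$ be its final floor estimate. For $s\le\hat z_i$, let $\hat H_i(s)$ be the fraction of these periods with sales of at least $\hat\mu^{(i)}+s$.

Then repeat Steps 2–4 until the search phase ends.

**Step 2: Estimating the survival function.** For $s\le\hat z_i$, set $\bar H(s)=\hat H_i(s)$. For $s\in(\hat z_i,y^h]$, define the following quantities, all of which depend on $s$.

- $j\ge0$ is the largest integer such that $w=y^h2^{-j}\ge s-\hat z_i$.
- $\mathcal T$ is the set of earlier search periods, in all stages, with $z_t\ge s$.
- $N=|\mathcal T|\vee1$ and $g=i+1-\lfloor\log_2N\rfloor$. Since $N<2L_i$, we have $g\ge1$.
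- $B$ counts the $t\in\mathcal T$ with $s-w\le\eta_t<s$, and $B^0$ counts those with $\eta_t<0$.

Set
$$\bar H(s)=\hat H_i(s-w)-\hat\psi,\qquad \hat\psi=\frac1N\Big[B-\Gamma\big(B^0+\sqrt{wN(j+g)}+j+g\big)\Big]^+. \tag{2}$$

**Step 3: Maximizing the optimistic profit.** Choose an active node that maximizes
$$U(v)=p_v\hat\mu_v+(p_v+b+h)\int_0^{z_v}\bar H(s)\,ds-hz_v+\Gamma4^{-k_v}. \tag{3}$$
Play it for a *batch* of $n_v\vee1$ periods, where $n_v$ is its counter when chosen. Stop early if the counter reaches $4^{k_v}$ or the phase ends.

**Step 4: Refining the grid.** If $n_v=4^{k_v}$, retire $v$. Create every node of depth $k_v+1$, not previously created, whose coordinates are each within one step of $\mathcal S_{k_v+1}$ from those of $\omega_v$. There are at most nine such nodes.

### 3.2. Algorithmic Overview of OFS

Write $e_v=\hat\mu_v-\mu(p_v)$. Let $e_t$ be its value, before the update, for the candidate played in period $t$. Because $y_t\ge(\hat\mu_v+z_t)\wedge y^h$ and $D_t\le y^h$,
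$$\eta_t\wedge z_t=(\xi_t-e_t)\wedge z_t. \tag{4}$$
In particular, censoring never affects the floor update. After $n\ge1$ plays, $e_v$ is the minimum of the $n$ values of $\xi$ that occurred in those plays, and $e_v\ge0$ at all times.

Calibration repeats a past decision, so its expected cost is comparable to that of the preceding search. It supplies an accurate estimate of $H$ up to $\hat z_i$. Step 2 extends this estimate by subtracting a cautious estimate of the mass in $[s-w,s)$. The count $B^0$ of record lows compensates for the shifts $e_t$. The index (3) is then an optimistic version of (1), with an allowance for the grid spacing.

## 4. Main Results and Performance Analysis

Theorems 1 and 2 are stated under Assumptions 1 and 2 with $\Gamma\ge\Gamma_0$. The algorithm does not use $T$, $\gamma$ or $m_0$. Put
$$\sigma=1-\frac2\gamma,\qquad \nu=\frac{\sigma}{1+\sigma}.$$
Thus $\nu=(\gamma-2)/(2\gamma-2)$ for finite $\gamma$, and $\nu=1/2$ for $\gamma=\infty$.

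**Theorem 1 (Convergence of Decisions).**

(a) If $\gamma<\infty$, then $\hat p_i\to p^*$ and $\hat\mu^{(i)}+\hat z_i\to y^*$ almost surely.

(b) If $\gamma=2$, then $\sum_{t\le T}\mathbb E[(p_t-p^*)^2+(y_t-y^*)^2]\le C\log T$ for all $T\ge2$.

**Theorem 2 (Rate of Regret).** For all $T\ge2$:

(a) If $\gamma=2$, and in particular under the assumptions of CCS, then $\operatorname{Reg}(\mathrm{OFS},T)\le C\log T$.

(b) If $2<\gamma\le\infty$, then $\operatorname{Reg}(\mathrm{OFS},T)\le CT^\nu$. In particular, Assumption 1 alone gives $\operatorname{Reg}(\mathrm{OFS},T)\le C\sqrt T$.

**Theorem 3 (Lower Bounds).** Let $b=h=1$, $\mathcal P=[2,3]$ and $\mathcal Y=[0,6]$. Fix $T\ge2$ and a policy $\pi$, which may even observe uncensored demand. In each case below there is an instance with decreasing $\lambda$ that satisfies Assumptions 1 and 2, with constants independent of $T$ and $\pi$, and has the stated regret.

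(a) For $\gamma=2$, $\operatorname{Reg}(\pi,T)\ge c\log T$. The instance has linear demand and a known uniform error, and it satisfies the assumptions of CCS.

(b) For $2<\gamma\le\infty$, $\operatorname{Reg}(\pi,T)\ge cT^\nu$.

For the upper bounds we may assume that $T$ is the last period of a stage $n$. Indeed, regret is nondecreasing in $T$, and completing a stage multiplies $T$ by at most four. Then $T=4L_n-4$ and $n\le C\log T$. Let $K\ge n$ be the number of candidates created by time $T$, and define
$$\mathcal R=1+\sum_{t\le T}\Delta(\omega_t),\qquad Y_q=\sum_{t\le T}e_t^q .$$
We bound $\mathcal R$ in terms of $K$, and $K$ in terms of a small multiple of $\mathcal R$.

### 4.1. Key Ideas in Bounding the Estimation Errors

Call a batch *exceptional* if, at its start, the chosen node satisfies
$$\max\{p^he_v,\ \Gamma4^{-k_v}\}>\Delta(\omega_v)/3.$$
The next lemma shows that floor errors and grid errors cost a constant per candidate.

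**Lemma 2.**

(a) $\mathbb EY_q\le C\,\mathbb EK$ for $q\in\{3/2,2\}$, and $\mathbb EY_1\le C(\log T)\,\mathbb EK$.

(b) The sum of $\Delta(\omega_t)$ over the periods of exceptional batches has expectation at most $C\,\mathbb EK$.

To describe the error in $\bar H$, use the notation of Step 2 and define, for $s>\hat z_i$,
$$\chi(s)=(s-\hat z_i)^{1/4}\sqrt{\frac gN}+\frac1N\sum_{t\in\mathcal T}e_t .$$
Set $\chi(s)=0$ for $s\le\hat z_i$.

**Lemma 3.** There are random variables $\zeta_i\ge0$ with $\mathbb E\zeta_i^2\le C/L_i$ and the following property. At the start of every batch of stage $i$, we can write $\bar H-H=\rho+\beta$ on $[0,y^h]$, where $|\rho|\le\zeta_i$ and, for all $z\in[0,y^h]$,
$$-C\zeta_i(z-\hat z_i)^+\le\int_0^z\beta\le C\zeta_i(z-\hat z_i)^++C\int_0^z\chi .$$

The error $\rho$ is common to all nodes, so it largely cancels when two nearby nodes are compared.

**Proposition 1.** If a batch of stage $i$ plays $v$ and is not exceptional, then
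$$\Delta(\omega_v)\le C\Big[\zeta_i^2+\zeta_i\big(\|\omega_v-\omega^*\|+\|\hat\omega_i-\omega^*\|\big)+\int_0^{z_v}\chi\Big],$$
where $\chi$ is evaluated at the start of the batch.

### 4.2. Key Ideas in Bounding the Cost of the Search

A level $s$ can contribute to the last integral many times only if it is close to $z^*$ or $\mathcal R$ is large. Summing Proposition 1 with this observation gives the next bound.

**Proposition 2.** If $\gamma=2$, then $\mathbb E\mathcal R\le C(\mathbb EK+\log T)$. If $\gamma>2$, then $\mathbb E\mathcal R\le C\big((\log T)^2\,\mathbb EK+T^\nu\big)$.

Conversely, each retired node either is nearly optimal for its depth or has contributed substantially to $\mathcal R$.

**Proposition 3.** For every $\theta\ge1$, with $C$ independent of $\theta$,
$$K\le \frac{C\mathcal R}{\theta}+\begin{cases}C\theta\log T,&\gamma=2,\\ C\theta\,T^{\sigma/(2+\sigma)},&\gamma>2.\end{cases}$$

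### 4.3. Proving the Regret Rate and the Convergence of Decisions

The actual stock level differs from $\mu(p_t)+z_t$ because of floor errors and leftover inventory. The last proposition accounts for both.

**Proposition 4.** $\operatorname{Reg}(\mathrm{OFS},T)\le C\,\mathbb E\big[\mathcal R+K+\sum_{t<T}(p_{t+1}-p_t)^2\big]$.

**Proof of Theorem 2.** (a) Insert Proposition 3 into Proposition 2, taking $\theta$ to be a constant so large that the coefficient of $\mathbb E\mathcal R$ on the right is at most $1/2$. This gives $\mathbb E\mathcal R\le C\log T$, and hence $\mathbb EK\le C\log T$. By Lemma 1(b),
$$\sum_{t<T}(p_{t+1}-p_t)^2\le4\sum_{t\le T}(p_t-p^*)^2\le C\mathcal R.$$
Proposition 4 gives the result.

(b) Argue in the same way with $\theta$ a large multiple of $(\log T)^2$. Since $\sigma/(2+\sigma)<\nu$, we obtain
$$\mathbb E\mathcal R+(\log T)^2\,\mathbb EK\le C\big(T^\nu+(\log T)^4T^{\sigma/(2+\sigma)}\big)\le CT^\nu. \tag{5}$$
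Every batch is the first of its node, doubles its node's counter, retires its node, or ends a phase. The price therefore changes at most $CK\log T$ times. Proposition 4 and (5) give the result. ∎

**Proof of Theorem 1.** (a) Apply (5) with $\gamma=\infty$ at the end of stage $i$. This yields $L_i\,\mathbb E\Delta(\hat\omega_i)\le C\sqrt{L_i}$, so $\sum_i\Delta(\hat\omega_i)<\infty$ almost surely. By Lemma 1(b), $\hat\omega_i\to\omega^*$. The nonnegative errors $\hat\mu^{(i)}-\mu(\hat p_i)$ have expectations at most $C/L_i$ by (6) below, so they also tend to zero almost surely.

(b) Lemma 1(a) and Assumption 2 give $(p-p^*)^2+(y-y^*)^2\le C[Q(p^*,y^*)-Q(p,y)]$. Now apply Theorem 2(a). ∎

## 5. Discussions

Under the assumptions of CCS, the optimal average regret has order $(\log T)/T$. This depends on the error density staying away from zero at its lower endpoint, and our constants grow as $r$ decreases. We make no claim for densities that vanish there.

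**Observable demand.** Theorem 3 allows the firm to observe lost sales. Censoring therefore does not change any of these minimax orders.

**Unbounded demand.** The upper tail of the error is immaterial. Suppose that $\xi\ge0$ has finite mean and a bounded density that is at least $r$ on $[0,y^h]$. Suppose also that $0\le\mu(p)\le y^h/2$, $\bar z(p)<y^h/2$ and $\bar y(p)\ge y^l$ for all $p$. Use $y^h/2$ in place of $y^h$ in $\Omega$ and as the initial floor estimate.

The target level then never exceeds $y^h$, so (4) still holds. Each $e_v$ is the minimum of its initial value and the errors seen, so (6) bounds its tail. Lemma 1(a) is needed only for $y\le y^h$, and Lemma 1(d) only for $e\le y^h/2$. Their proofs apply on these ranges. Hence Theorems 1 and 2 remain valid, with a fixed stock limit and no light-tail condition.

**Unknown constants.** OFS needs an upper bound on $\Gamma_0$. If none is available but $T$ is known, fix any function $\varphi(T)\to\infty$. Let $C_k$ be the constant of Theorem 2(a) for $\Gamma=k$ and the instances in which $\Gamma_0$, $1/r$, $1/m_0$ and the Lipschitz constant of $\lambda'$ are at most $k$. Run OFS with the largest $k\le T$ for which $C_k\le\varphi(T)$. This $k$ tends to infinity, so the regret is $O(\varphi(T)\log T)$ on every instance with $\gamma=2$.

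## References

Audibert, J.-Y., S. Bubeck. 2009. Minimax policies for adversarial and stochastic bandits. *COLT*.

Besbes, O., A. Muharremoglu. 2013. On implications of demand censoring in the newsvendor problem. *Management Sci.* 59, 1407–1424.

Besbes, O., A. Zeevi. 2015. On the (surprising) sufficiency of linear models for dynamic pricing with demand learning. *Management Sci.* 61, 723–739.

Broder, J., P. Rusmevichientong. 2012. Dynamic pricing under a general parametric choice model. *Oper. Res.* 60, 965–980.

Bubeck, S., R. Munos, G. Stoltz, C. Szepesvári. 2011. X-armed bandits. *J. Mach. Learn. Res.* 12.

Chen, B., X. Chao, H.-S. Ahn. 2019. Coordinating pricing and inventory replenishment with nonparametric demand learning. *Oper. Res.* 67.

Chen, B., X. Chao, C. Shi (CCS). Working-paper version of the next entry, containing the DDC algorithm. All CCS theorem and equation numbers refer to this version.

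Chen, B., X. Chao, C. Shi. 2021. Nonparametric learning algorithms for joint pricing and inventory control with lost sales and censored demand. *Math. Oper. Res.* 46, 726–756.

Chen, B., Y. Wang, Y. Zhou. 2024. Optimal policies for dynamic pricing and inventory control with nonparametric censored demands. *Management Sci.* 70.

Cowan, W., M. N. Katehakis. 2015. An asymptotically optimal policy for uniform bandits of unknown support. arXiv:1505.01918.

Ganchev, K., Y. Nevmyvaka, M. Kearns, J. W. Vaughan. 2010. Censored exploration and the dark pool problem. *Commun. ACM* 53.

Hall, P., I. Van Keilegom. 2009. Nonparametric "regression" when errors are positioned at end-points. *Bernoulli* 15.

Han, Z., Z. Ding, J. Zhang. 2026a. Learning to price and stock under contextual and censored demand. arXiv:2609.06083.

Han, Z., J. Liang, R. Lin, Z. Ding, J. Zhang. 2026b. Nonparametric contextual pricing and inventory learning under censored demand. arXiv:2608.30944.

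Huh, W. T., P. Rusmevichientong. 2009. A nonparametric asymptotic analysis of inventory planning with censored demand. *Math. Oper. Res.* 34.

Jirak, M., A. Meister, M. Reiß. 2014. Adaptive function estimation in nonparametric regression with one-sided errors. *Ann. Statist.* 42.

Keskin, N. B., A. Zeevi. 2014. Dynamic pricing with an unknown demand model: Asymptotically optimal semi-myopic policies. *Oper. Res.* 62.

Kleinberg, R., A. Slivkins, E. Upfal. 2008. Multi-armed bandits in metric spaces. *STOC*.

Massart, P. 1990. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18.

Munos, R. 2011. Optimistic optimization of a deterministic function without the knowledge of its smoothness. *NIPS*.

# APPENDIX

## A: Sufficient Conditions for Assumption 2

Let $G_q$ be the optimized profit when $\lambda$ is replaced by its tangent at $q$, and let $\bar p(q)$ maximize $G_q$. By (1),
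$$G_q(p)=G(p)+p[\lambda(q)+\lambda'(q)(p-q)-\lambda(p)],$$
so $G_q'(q)=G'(q)$. CCS assume that $G_q$ is strictly concave, and they use this in the uniform form $G_q''\le-m<0$ (see their (25) and (45)). Their Proposition 1 states that $|\bar p(q)-p^*|\le a|q-p^*|$ for a constant $a<1$.

If $q<p^*$, then $\bar p(q)-q\ge(1-a)(p^*-q)>0$. In particular $\bar p(q)>p^l$, so $G_q'(\bar p(q))\ge0$. Therefore
$$G'(q)=G_q'(q)\ge m(1-a)(p^*-q).$$
The case $q>p^*$ is symmetric. Integrating gives Assumption 2 with $\gamma=2$ and $m_0=m(1-a)/2$.

## B: Technical Proofs of the Lemmas

**Proof of Lemma 1.** (a) We have $\bar z(p)=F^{-1}\big(\frac{p+b}{p+b+h}\big)$, and $F^{-1}$ is $1/r$-Lipschitz. So $\bar z$ and $\bar y$ are Lipschitz. By (1),
$$G(p)-Q(p,\mu(p)+z)=(p+b+h)\int_{\bar z(p)}^z\big[F(s)-F(\bar z(p))\big]ds .$$
The point $\bar z(p)$ is at distance at least $d_0=(b\wedge h)/((p^h+b+h)\bar f)$ from both ends of the support. Hence
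$$r\big(|s-\bar z(p)|\wedge d_0\big)\le|F(s)-F(\bar z(p))|\le\bar f|s-\bar z(p)|.$$
Both bounds follow because $z$ ranges over a bounded set.

(b) By (a), $\Delta(p,z)\ge m_0|p-p^*|^\gamma+c(z-\bar z(p))^2$. The claim follows because $\gamma\ge2$, $\Omega$ is bounded and $\bar z$ is Lipschitz.

(c) The gradient of $\Phi$ is Lipschitz on $\Omega$, and $\partial_z\Phi(\omega^*)=0$. Either $\partial_p\Phi(\omega^*)=0$, or $p^*$ is an endpoint of $\mathcal P$ and $\omega_k^*$ has price $p^*$. In both cases the linear term in the expansion of $\Phi(\omega_k^*)$ at $\omega^*$ vanishes. Finally, $\|\omega_k^*-\omega^*\|\le C2^{-k}$.

(d) The increment is at most $1\wedge\bar fe$. If $e\le u-l$, then $F(e)\ge re$. Otherwise $F(e)=1$. ∎

**Proof of Lemma 2.** Number the candidates in order of creation. Give each its own i.i.d. sequence of errors, to be used in its successive plays. This does not change the law of the process. The location of a candidate, and whether it is created by time $T$, are determined before its sequence is used, so they are independent of that sequence. It therefore suffices to bound each candidate's contribution by a function of its location and sequence with suitably bounded mean.

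(a) For $k$ independent errors and $x\ge0$,
$$\mathbb P(\xi_1\wedge\dots\wedge\xi_k>x)\le e^{-rkx}. \tag{6}$$
Thus the $q$th moment of the minimum is at most $Ck^{-q}$. The mean contribution of a candidate to $Y_q$ is at most $(y^h)^q+C\sum_{k\le T}k^{-q}$, which gives both bounds.

(b) Consider a node with $\Delta=\Delta(\omega_v)>0$. If $\Gamma4^{-k_v}>\Delta/3$, all of its plays together cost at most $4^{k_v}\Delta\le3\Gamma$.

Otherwise, let $\tau$ be the index of the first error in its sequence that is at most $\Delta/(3p^h)$. An exceptional batch starts with $n_v<\tau$, so it ends with $n_v\le2\tau$. These batches cost at most $2\Delta\tau$. Since $\Delta$ is bounded, $\Delta\,\mathbb E\tau=\Delta/F(\Delta/(3p^h))\le C$. ∎

**Proof of Lemma 3.** *Calibration error.* Let $e=\hat\mu^{(i)}-\mu(\hat p_i)$. By (4) and the monotonicity of the floor estimate, $\hat H_i(s)$ is the fraction of the $L_i$ calibration errors that are at least $s+e$, for every $s\le\hat z_i$.

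The Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990) states that the empirical distribution function of $L$ i.i.d. samples is at uniform distance more than $x$ from the true one with probability at most $2e^{-2Lx^2}$. Together with (6), this shows that $\zeta_i'=\sup_{s\le\hat z_i}|\hat H_i(s)-H(s)|$ satisfies
$$\mathbb E\zeta_i'^2\le2/L_i+2\bar f^2\,\mathbb Ee^2\le C/L_i.$$

For $s\le\hat z_i$, put $\rho(s)=\hat H_i(s)-H(s)$ and $\beta(s)=0$. For $s>\hat z_i$, put
$$\rho(s)=\hat H_i(s-w)-H(s-w),\qquad\beta(s)=\psi-\hat\psi,\qquad\psi=F(s)-F(s-w).$$
Then $\bar H-H=\rho+\beta$ and $|\rho|\le\zeta_i'$.

*Concentration of the counts.* Fix $s\in(0,y^h]$ and integers $j\ge0$ and $1\le g\le i+1$. Define the deterministic numbers
$$w=y^h2^{-j},\qquad\Lambda=j+g,\qquad\theta=1\wedge\sqrt{\Lambda/(w2^{i+1-g})}.$$
For this $s$ and $w$, regard $\mathcal T$, $B$ and $B^0$ as processes in time. By (4), the compensators of $B$ and $B^0$ are
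$$A=\sum_{t\in\mathcal T}\big[F(s+e_t)-F(s-w+e_t)\big],\qquad A^0=\sum_{t\in\mathcal T}F(e_t).$$
The density bound and Lemma 1(d) give
$$A\le\bar fw|\mathcal T|,\qquad\big|A-|\mathcal T|\psi\big|\le\kappa A^0. \tag{7}$$

Since $e^{\pm\theta}-1\le\pm\theta+\theta^2$, the processes $\exp(\pm\theta(B-A)-\theta^2A)$ are supermartingales starting at $1$. The same holds for $B^0$ and $A^0$ with $1/2$ in place of $\theta$. Let $Z$ be the supremum over time of
$$\big(\theta|B-A|-\theta^2A\big)\vee\big(\tfrac12|B^0-A^0|-\tfrac14A^0\big).$$
The maximal inequality for nonnegative supermartingales gives $\mathbb P(Z>x)\le4e^{-x}$. Hence $X_{j,g}(s)=(Z-\Lambda)^+$ has second moment at most $8e^{-j-g}$. It follows that
$$W_i(s)^2=2^{-i}\sum_{j,g}2^{j+g}X_{j,g}(s)^2\quad\text{satisfies}\quad\mathbb EW_i(s)^2\le C/L_i .$$

*Bounds on $\beta$.* Now consider the start of a batch in stage $i$ and a level $s>\hat z_i$. Take the values of $j$ and $g$ used in Step 2, and write $X=X_{j,g}(s)$. First suppose $\mathcal T\ne\emptyset$. Since $N/2<2^{i+1-g}\le N$, we have $\theta\le\sqrt{2\Lambda/(wN)}$ and $1/\theta\le1+\sqrt{wN/\Lambda}$. Using $Z\le\Lambda+X$ and (7),
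$$|B-A|\le\theta A+\frac{\Lambda+X}\theta\le(2\bar f+1)\sqrt{wN\Lambda}+\Lambda+CX\sqrt N, \tag{8}$$
$$A^0\le2B^0+4(\Lambda+X),\qquad B^0\le\tfrac32A^0+2(\Lambda+X). \tag{9}$$
Combining (7)–(9) yields
$$B\le N\psi+2\kappa B^0+(2\bar f+1)\sqrt{wN\Lambda}+(4\kappa+1)\Lambda+CX\sqrt N .$$
As $\Gamma\ge\Gamma_0$, definition (2) gives $\beta(s)\ge-CX/\sqrt N$.

For the other direction, drop the positive part in (2) and apply (7)–(9) again:
$$\beta(s)\le C\Big(\frac{A^0}N+\sqrt{\frac{w\Lambda}N}+\frac\Lambda N+\frac X{\sqrt N}\Big).$$
The term $\Lambda/N$ can be removed. If $\Lambda\le wN$, it is at most $\sqrt{w\Lambda/N}$. If $\Lambda>wN$, then $\beta(s)\le\psi\le\bar fw\le\bar f\sqrt{w\Lambda/N}$ directly.

We also have
$$A^0\le\bar f\sum_{t\in\mathcal T}e_t,\qquad w\Lambda\le w(j+1)g\le C\sqrt w\,g,\qquad \frac X{\sqrt N}\le C\sqrt w\,W_i(s),$$
and $w<2(s-\hat z_i)$. Therefore
$$-C\sqrt{s-\hat z_i}\,W_i(s)\le\beta(s)\le C\sqrt{s-\hat z_i}\,W_i(s)+C\chi(s). \tag{10}$$
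If $\mathcal T=\emptyset$, then $N=1$ and $\beta(s)=\psi\in[0,\bar fw]$, so (10) holds as well.

Set $\zeta_i=\zeta_i'+\big(\int_0^{y^h}W_i^2\big)^{1/2}$. Then $\mathbb E\zeta_i^2\le C/L_i$. Integrating (10) and applying the Cauchy–Schwarz inequality completes the proof. ∎

## C: Technical Proofs for Theorem 2

**Proof of Proposition 1.** We first show that some node at $\omega_k^*$ of depth $k$ is always active. In each coordinate, $\omega_k^*$ and $\omega_{k+1}^*$ are at most $3/2$ steps of $\mathcal S_{k+1}$ apart. Both lie on that grid, so they are at most one step apart. Thus the second node exists once the first is retired. Take the least $k$ for which the depth-$k$ node at $\omega_k^*$ has not been retired. This node, which we call $v^\circ$, is active.

By (1) and (3), every node $v'$ satisfies
$$U(v')=\Phi(\omega_{v'})+p_{v'}e_{v'}+\Gamma4^{-k_{v'}}+(p_{v'}+b+h)\int_0^{z_{v'}}(\rho+\beta).$$
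For $v^\circ$, the first three terms sum to at least $\Phi(\omega^*)+4^{-k}$, by Lemma 1(c), $e_{v^\circ}\ge0$ and $\Gamma\ge M+1$. The map $(p,z)\mapsto(p+b+h)\int_0^z\rho$ is $C\zeta_i$-Lipschitz on $\Omega$. Now use $U(v)\ge U(v^\circ)$, Lemma 3 and the triangle inequality:
$$\Delta(\omega_v)\le p^he_v+\Gamma4^{-k_v}-4^{-k}+C\zeta_i\big(\|\omega_v-\omega^*\|+\|\hat\omega_i-\omega^*\|+2^{-k}\big)+C\int_0^{z_v}\chi .$$
The first two terms sum to at most $2\Delta(\omega_v)/3$ because the batch is not exceptional. Also $C\zeta_i2^{-k}-4^{-k}\le C^2\zeta_i^2/4$. Rearranging gives the claim. ∎

**Proof of Proposition 2.** The expected sum of $\Delta(\omega_t)$ over the calibration phase of stage $i\ge2$ is twice that over the search phase of stage $i-1$. Lemma 2(b) and Proposition 1 therefore give
$$\mathbb E\mathcal R\le C\,\mathbb E[K+\Sigma_1+\Sigma_2], \tag{11}$$
where
$$\Sigma_1=\sum_{i\le n}\Big(L_i\zeta_i^2+\zeta_i\sum_{t\text{ in stage }i}\|\omega_t-\omega^*\|\Big),\qquad\Sigma_2=\sum_{\text{search periods }t}\int_0^{z_t}\chi_t(s)\,ds .$$
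Here $\chi_t$ is evaluated at the start of the batch containing $t$. The calibration periods in $\Sigma_1$ account for the terms $\|\hat\omega_i-\omega^*\|$.

*The sum $\Sigma_1$.* Let $\mathcal R_i$ be the sum of $\Delta(\omega_t)$ over stage $i$. By Lemma 1(b) and Hölder's inequality, the inner sum is at most $CL_i^{1-1/\gamma}\mathcal R_i^{1/\gamma}$, which reads $CL_i$ when $\gamma=\infty$. The Cauchy–Schwarz and Jensen inequalities give
$$\mathbb E\Sigma_1\le Cn+C\sum_{i\le n}L_i^{1/2-1/\gamma}(\mathbb E\mathcal R_i)^{1/\gamma}\le Cn+\begin{cases}C\sqrt{n\,\mathbb E\mathcal R},&\gamma=2,\\ CT^{1/2-1/\gamma}(\mathbb E\mathcal R)^{1/\gamma},&\gamma>2.\end{cases} \tag{12}$$

*The sum $\Sigma_2$.* Fix $s$. List as $t_1<\dots<t_{J(s)}$ the search periods with $\hat z_i<s\le z_t$, where $i$ is the stage of $t$. Only these periods contribute at level $s$. Consider $t_m$, its stage $i$, and the values of $N$ and $g$ at the start of its batch.

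The node being played has $z_v\ge s$, so all of its earlier plays are in $\mathcal T$. The batch thus has at most $N$ periods, and $m\le2N$. It follows that $g\le\log_2(4T/m)$. By Hölder's inequality, for any $q\ge1$,
$$\frac1N\sum_{t\in\mathcal T}e_t\le(2Y_q/m)^{1/q}.$$

Put $\varrho_m=1\wedge(\mathcal R/m)^{1/\gamma}$. We claim that
$$|s-z^*|\le C\varrho_m,\qquad s-\hat z_i\le C\varrho_m. \tag{13}$$
This is trivial for $\gamma=\infty$. For finite $\gamma$, the periods $t_1,\dots,t_m$ have $z_t\ge s$, and the $L_i\ge m/2$ calibration periods of stage $i$ have $z_t=\hat z_i$. Lemma 1(b) then gives $(s-z^*)^+\le C\varrho_m$ and $|\hat z_i-z^*|\le C\varrho_m$. Since $\hat z_i<s$, (13) follows.

In particular, the set $\{s:J(s)\ge m\}$ has measure at most $C\varrho_m$. Exchanging the sum and the integral gives
$$\Sigma_2\le C\sum_{m\le T}\Big[\varrho_m^{5/4}\sqrt{\frac{\log(4T/m)}m}+\varrho_m\Big(\frac{Y_q}m\Big)^{1/q}\Big]. \tag{14}$$

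*The case $\gamma=2$.* Take $q=3/2$ and split the sum at $m=\mathcal R$. The tails involve $\sum m^{-9/8}$ and $\sum m^{-7/6}$, and we obtain
$$\Sigma_2\le C\sqrt{\mathcal R\log T}+CY_{3/2}^{2/3}\mathcal R^{1/3}.$$
By (11), (12), Hölder's inequality and Lemma 2(a),
$$\mathbb E\mathcal R\le C\Big[\mathbb EK+\sqrt{(\log T)\,\mathbb E\mathcal R}+(\mathbb EK)^{2/3}(\mathbb E\mathcal R)^{1/3}\Big].$$
Young's inequality gives the first claim.

*The case $\gamma>2$.* Take $q=1$. In (14), use $\varrho_m^{5/4}\le(\mathcal R/m)^{1/\gamma}$ in the first term and $\varrho_m\le1$ in the second. Since $\int_0^1x^{-1/2-1/\gamma}\sqrt{\log(4/x)}\,dx<\infty$,
$$\Sigma_2\le CT^{1/2-1/\gamma}\mathcal R^{1/\gamma}+CY_1\log T.$$
Hence
$$\mathbb E\mathcal R\le C\big[(\log T)^2\,\mathbb EK+T^{1/2-1/\gamma}(\mathbb E\mathcal R)^{1/\gamma}\big].$$
Young's inequality gives the second claim, because $(1/2-1/\gamma)/(1-1/\gamma)=\nu$. ∎

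**Proof of Proposition 3.** The number $K$ is at most $n+4$ plus nine times the number of retired nodes. A retired node of depth $k$ was played $4^k$ times. So $k\le\log_4T$, and at most $T4^{-k}$ nodes of depth $k$ are retired. For the same reason, at most $\mathcal R/\theta$ retired nodes in total satisfy $\Delta(\omega_v)\ge\theta4^{-k_v}$.

By Lemma 1, any other retired node of depth $k$ satisfies
$$|p_v-p^*|\le C(\theta4^{-k})^{1/\gamma},\qquad|z_v-\bar z(p_v)|\le C\sqrt\theta\,2^{-k}.$$
This leaves at most $C\sqrt\theta\,2^{k\sigma}$ grid prices, and at most $C\sqrt\theta$ grid levels for each price. The number of such nodes is therefore at most
$$C\theta\sum_{0\le k\le\log_4T}\big(2^{k\sigma}\wedge T4^{-k}\big).$$
The sum is $O(\log T)$ if $\sigma=0$, and $O(T^{\sigma/(2+\sigma)})$ if $\sigma>0$. ∎

**Proof of Proposition 4.** Put $a_t=|\tilde y_t-\bar y(p_t)|$ and $o_t=(y_t-\bar y(p_t))^+$. Since $y_t\ge\tilde y_t$, we have $|y_t-\bar y(p_t)|\le a_t\vee o_t$. By Lemma 1(a), the regret in period $t$ is at most $\Delta(\omega_t)+C(a_t^2+o_t^2)$.

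Projection onto $\mathcal Y$ does not increase the distance to $\bar y(p_t)$. Hence $a_t\le e_t+|z_t-\bar z(p_t)|$, and so $a_t^2\le2e_t^2+C\Delta(\omega_t)$. By Lemma 2(a), $\mathbb E\sum_ta_t^2\le C\,\mathbb E[K+\mathcal R]$.

It remains to bound the overshoot $o_t$. We have
$$x_{t+1}\le(\bar z(p_t)+o_t-\xi_t)^+\le\bar z(p_t)+(o_t-\xi_t)^+,\qquad \bar y(p_{t+1})\ge\bar z(p_{t+1}).$$
Since $o_t\le y^h$, also $(o_t-\xi_t)^+\le o_t(1-\xi_t/y^h)^+$. Therefore
$$o_{t+1}\le o_t(1-\xi_t/y^h)^++a_{t+1}+C|p_{t+1}-p_t|,\qquad o_1\le a_1 .$$
The factor $(1-\xi_t/y^h)^+$ is independent of $o_t$. Its $L^2$ norm is at most $1-c$, because $\mathbb P(\xi\ge1/(2\bar f))\ge1/2$. Apply the triangle inequality for the norm $(\mathbb E\sum_t(\cdot)^2)^{1/2}$ and rearrange:
$$\mathbb E\sum_{t\le T}o_t^2\le C\,\mathbb E\Big[\sum_{t\le T}a_t^2+\sum_{t<T}(p_{t+1}-p_t)^2\Big].$$
This proves the proposition. ∎

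## D: Technical Proofs for Theorem 3

When $\xi$ is uniform on $[0,1]$, we have $\bar z(p)=(p+1)/(p+2)\ge3/4$, and (1) gives
$$G(p)=p\mu(p)+\frac{(p+1)^2}{2(p+2)}-\frac12 .$$
This is constant in $p$ for the floor
$$\mu_0(p)=\frac{10}p+\frac1{4(p+2)}-\frac12 .$$
So for any floor $\mu$, $G(p)=p(\mu(p)-\mu_0(p))+\text{constant}$. On $[2,3]$ we have $2<\mu_0<5$, $\mu_0'<-1$ and $2/3\le\mu_0''\le3$.

We use the standard two-point inequality. If $\ell_1,\ell_2\ge0$ and $\ell_1+\ell_2\ge d$ everywhere, then
$$\mathbb E_1\ell_1+\mathbb E_2\ell_2\ge d\,(1-\mathrm{TV}(\mathbb P_1,\mathbb P_2)). \tag{15}$$

**Proof of Theorem 3(a).** For $q\in[2,3]$, let the floor $\mu_q$ be the tangent to $\mu_0$ at $q$, and let $\xi$ be uniform. Demand lies in $[0,6]$. The profit is strongly concave with maximizer $q$, and a price $p$ loses at least $\frac23(p-q)^2$. Since demand is linear, the map $\bar p$ of Appendix A is constant. The assumptions of CCS therefore hold.

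Let $S_t(q)=\sum_{t'\le t}\mathbb E_q|p_{t'}-q|$. From $\partial_q\mu_q(p)=\mu_0''(q)(p-q)$ we get
$$|\mu_{q+\delta}(p)-\mu_q(p)|\le3\delta(|p-q|+\delta).$$
Two unit uniform distributions are at total variation distance at most their shift. Couple the instances $q$ and $q+\delta$ period by period until their demands first differ. The total variation distance between the laws of their first $t$ periods is then at most $3\delta(S_t(q)+t\delta)$. By (15),
$$S_t(q)+S_t(q+\delta)\ge t\delta\big(1-3\delta S_t(q)-3t\delta^2\big).$$
With $\delta=1/(3\sqrt t)$ this becomes $\frac43S_t(q)+S_t(q+\delta)\ge\frac29\sqrt t$. Integrating over $q\in[2,8/3]$ gives $\int_2^3S_t(q)\,dq\ge\sqrt t/16$.

Put $\alpha_t=\int_2^3\mathbb E_q|p_t-q|\,dq$. Hardy's inequality for nonnegative sequences states that
$$\sum_{t\le T}\Big(\frac1t\sum_{t'\le t}\alpha_{t'}\Big)^2\le4\sum_{t\le T}\alpha_t^2 .$$
Hence $\sum_{t\le T}\alpha_t^2\ge(\log T)/1024$. By Jensen's inequality, the regret averaged over $q$ is at least $\frac23\sum_t\alpha_t^2$. Some $q$ therefore has regret at least $(\log T)/1536$. ∎

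**Proof of Theorem 3(b).** Write $x=p-5/2$, and interpret $|x|^\infty$ as $0$. We use two instances with the common floor $\mu(p)=\mu_0(p)-|x|^\gamma/p$, which is positive, decreasing and twice continuously differentiable. With $\delta=1/(4\sqrt T)$, their error densities are
$$f_\pm=1\mp\delta\ \text{ on }[0,\tfrac14),\qquad f_\pm=1\pm\delta\ \text{ on }[\tfrac14,\tfrac12),\qquad f_\pm=1\ \text{ on }[\tfrac12,1].$$
Relative to the uniform law, $\bar z(p)$ is unchanged, and $\int_0^zH$ changes by $\pm\varepsilon$ for $z\ge1/2$, where $\varepsilon=\delta/16$. Thus
$$G_\pm(p)=-|x|^\gamma\pm\varepsilon x+\text{constant}.$$
For finite $\gamma$, apply Clarkson's inequality $\big|\frac{x+x'}2\big|^\gamma+\big|\frac{x-x'}2\big|^\gamma\le\frac12(|x|^\gamma+|x'|^\gamma)$ with $x'$ the maximizer. This gives Assumption 2 with $m_0=2^{1-\gamma}$.

At every price, the losses in the two instances sum to at least
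$$2\max_{|x|\le1/2}\big(\varepsilon x-|x|^\gamma\big)\ge\tfrac12\varepsilon^{1+1/(\gamma-1)},$$
as is seen by taking $x=\frac12\varepsilon^{1/(\gamma-1)}$.

In both instances the history is the same function of $\xi_1,\dots,\xi_T$ and the policy's randomization. The Kullback–Leibler divergence between the two laws is at most $T\int(f_+-f_-)^2/f_-\le4T\delta^2=1/4$. By Pinsker's inequality, their total variation distance is below $1/2$. By (15), the two regrets sum to at least $\frac T4\varepsilon^{1+1/(\gamma-1)}=cT^\nu$. ∎
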